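# A short proof of the limit theorem for CUSUM ratio tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Horváth, Horváth and Hušková found the null limits of three ratio statistics for a change in the mean, assuming only a functional central limit theorem. We give a simpler proof under the same assumptions. Each of the two blocks of observations is rescaled to the unit interval, and the ratio is followed along one sequence of split points at a time. The three statistics are treated together. No estimate uniform in the split point is required, and no uniform lower bound for the denominators. The argument applies to general continuous limit processes, and we use it to obtain consistency and the limits under local alternatives.

## 1. Introduction

A test for a change in the mean of a time series usually requires an estimate of the long run variance, and such estimates are unreliable when a change may be present. Ratio tests avoid the problem by dividing one functional of cumulative sums (CUSUM) by another, so that the unknown scale cancels. General accounts of change point methods are given by Csörgő and Horváth [4] and Horváth and Rice [6].

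The observations follow the location model $X_j=\mu_j+\epsilon_j$, $1\le j\le n$, and the null hypothesis is

$$H_0:\quad \mu_1=\cdots=\mu_n=\mu .$$

The errors satisfy

$$E\epsilon_j=0,\qquad j\ge 1, \tag{1.1}$$

and, for some $\sigma>0$,

$$W_n(t):=\frac{1}{\sigma n^{1/2}}\sum_{1\le j\le nt}\epsilon_j\xrightarrow{\mathcal D[0,1]}W(t), \tag{1.2}$$

where $W$ is a Wiener process and the arrow denotes weak convergence in the Skorokhod space.

Split the sample after the $k$th observation, let $\bar X_k$ and $\tilde X_k$ be the averages of the first and the second block, and put

$$A_{k,i}=\sum_{j=1}^{i}(X_j-\bar X_k),\qquad B_{k,i}=\sum_{j=i}^{n}(X_j-\tilde X_k).$$

Fix $0<\delta<1/2$ and let $K_n$ be the set of integers in $[n\delta,n-n\delta]$, which is nonempty for large $n$. The statistics of Horváth, Horváth and Hušková [5] are

$$V_{n,1}=\max_{k\in K_n}\frac{\max_{1\le i\le k}|A_{k,i}|}{\max_{k\le i\le n}|B_{k,i}|},\qquad
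V_{n,2}=\max_{k\in K_n}\frac{\max_{1\le i\le k}A_{k,i}-\min_{1\le i\le k}A_{k,i}}{\max_{k<i\le n}B_{k,i}-\min_{k<i\le n}B_{k,i}}$$

and

$$V_{n,3}=\max_{k\in K_n}\frac{\sum_{i=1}^kA_{k,i}^2-\frac1k\left(\sum_{i=1}^kA_{k,i}\right)^2}{\sum_{i=k+1}^nB_{k,i}^2-\frac1{n-k}\left(\sum_{i=k+1}^nB_{k,i}\right)^2}.$$

A fraction with zero denominator is given the value $\infty$. Any other value would serve equally well in Theorem 1.1.

To describe the limits, write $W^*(t)=W(1)-W(t)$ and

$$U_t(s)=W(s)-\frac stW(t),\qquad U_t^*(s)=W^*(s)-\frac{1-s}{1-t}W^*(t),$$

and set

$$\begin{aligned}
\eta_{1,1}(t)&=\sup_{[0,t]}|U_t|, & \eta_{1,2}(t)&=\sup_{[t,1]}|U_t^*|,\\
\eta_{2,1}(t)&=\sup_{[0,t]}U_t-\inf_{[0,t]}U_t, & \eta_{2,2}(t)&=\sup_{[t,1]}U_t^*-\inf_{[t,1]}U_t^*,\\
\eta_{3,1}(t)&=\int_0^tU_t^2-\frac1t\Big(\int_0^tU_t\Big)^2,\quad & \eta_{3,2}(t)&=\int_t^1(U_t^*)^2-\frac1{1-t}\Big(\int_t^1U_t^*\Big)^2 .
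\end{aligned}$$

The following is the main theorem of [5].

**Theorem 1.1.** *Under $H_0$, (1.1) and (1.2),*

$$V_{n,r}\xrightarrow{\mathcal D}\sup_{\delta\le t\le1-\delta}\frac{\eta_{r,1}(t)}{\eta_{r,2}(t)},\qquad r=1,2,3. \tag{1.3}$$

Ratio tests were used by Kim [8] for changes in persistence. Related self-normalized tests for the mean were studied by Shao and Zhang [10], Betken [2] and Pešta and Wendler [9]. The usual route to their limits is the continuous mapping theorem. The proof in [5] regards the numerator and the denominator of $V_{n,1}$ as processes indexed by $k/n$ and passes through their joint weak convergence in $\mathcal D^2[\delta,1-\delta]$. The argument is then to be repeated for $V_{n,2}$ and $V_{n,3}$. It is brief in print, but it leaves three facts to be checked for each statistic:

- the two processes depend continuously on the path of partial sums;
- the discretization errors are negligible uniformly in $k$;
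- the limiting denominator is almost surely bounded away from zero on $[\delta,1-\delta]$.

Betken [2] works through the corresponding details for a self-normalized Wilcoxon statistic.

Our proof also starts from a mapping theorem, but it applies the theorem once, to the real valued statistic, and it needs none of these three facts. A maximum is determined by a single split point, so it is enough to find the limit of the ratio when $k/n$ tends to a fixed $t$. Once each block is rescaled to $[0,1]$, one formula gives this limit for both blocks and all three statistics.

The ingredients are known, and the contribution is their arrangement. Passing to a convergent subsequence of maximizers is the standard argument behind Berge's maximum theorem [1]. Sums are written as integrals of step functions in [2], where a vanishing denominator is also traced to affine pieces of the limiting path.

Remark 1.2 of [5] mentions that limits other than $W$ can be allowed. Our proof gives a precise statement of this kind, and it covers divergence as well. Here the distribution of the observations may depend on $n$.

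**Theorem 1.2.** *Suppose that for some constants $m_n$ and $c_n\ne0$*

$$Y_n(t):=\frac1{c_n}\sum_{1\le j\le nt}(X_j-m_n)\xrightarrow{\mathcal D[0,1]}Y(t), \tag{1.4}$$

*where $Y$ has continuous paths.*

*(i) If, almost surely, $Y$ is not affine on $[1-\delta,1]$, then (1.3) holds with $Y$ in place of $W$, and the limit is almost surely finite.*

*(ii) If, almost surely, $Y$ is affine on $[1-\delta,1]$ but not on $[0,1-\delta]$, then $V_{n,r}\xrightarrow{P}\infty$ for $r=1,2,3$.*

**Remark 1.1.** The statistics with numerator and denominator exchanged are also considered in [5]. The proof of Theorem 1.2 applies to them. The limiting ratio is inverted, and $[1-\delta,1]$ and $[0,1-\delta]$ are replaced by $[0,\delta]$ and $[\delta,1]$, respectively.

## 2. Applications

In both examples we assume (1.2) and let $k^*=[n\theta]$ with $0<\theta\le1-\delta$, where $[\,\cdot\,]$ is the integer part.

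The first example is a change in the mean, with $\mu_j=\mu+\Delta_n$ for $j\le k^*$ and $\mu_j=\mu$ for $j>k^*$. Then

$$\sum_{1\le j\le nt}(X_j-\mu)=\sigma n^{1/2}W_n(t)+\Delta_n\min([nt],k^*).$$

If $n^{1/2}|\Delta_n|\to\infty$, then (1.4) holds with $c_n=n\Delta_n$ and $Y(t)=\min(t,\theta)$. For $\theta<1-\delta$, Theorem 1.2(ii) gives $V_{n,r}\xrightarrow{P}\infty$, which contains Theorem 1.2 of [5]. If instead $n^{1/2}\Delta_n\to d\in\mathbb R$, take $c_n=\sigma n^{1/2}$. Theorem 1.2(i) then gives (1.3) with $W(t)$ replaced by $W(t)+(d/\sigma)\min(t,\theta)$.

In the second example the series starts as a random walk. Let $X_j=\mu+\epsilon_j+\cdots+\epsilon_{k^*}$ for $j\le k^*$ and $X_j=\mu+\epsilon_j$ for $j>k^*$. With $m_n=\mu$ and $c_n=\sigma n^{3/2}$ we have

$$\frac{X_j-\mu}{c_n}=\int_{(j-1)/n}^{j/n}\big(W_n(\theta)-W_n(s)\big)\,ds,\qquad j\le k^*.$$

Thus $Y_n(t)$ differs from $\int_0^{\min(t,\theta)}(W_n(\theta)-W_n(s))\,ds$ by at most $4n^{-1}\sup|W_n|$, and (1.4) holds with

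$$Y(t)=\int_0^{\min(t,\theta)}\big(W(\theta)-W(s)\big)\,ds .$$

This process is constant on $[\theta,1]$. It is almost surely not affine on $[0,\theta]$, because $W$ is not constant there. Hence $V_{n,r}\xrightarrow{P}\infty$, which contains Theorem 1.4 of [5].

## 3. Proofs

We use two textbook facts. First, convergence in $\mathcal D[0,1]$ to a continuous function is uniform (Billingsley [3], Section 12). The second is the mapping theorem in the following form (Kallenberg [7], Theorem 4.27). Let $Y_n\to Y$ weakly in $\mathcal D[0,1]$, let $G$ be a Borel set with $P\{Y\in G\}=1$, and let $h_n,h:\mathcal D[0,1]\to[0,\infty]$ be Borel maps such that

$$h_n(y_n)\to h(y)\quad\text{whenever}\quad y_n\to y\in G. \tag{3.1}$$

Then $h_n(Y_n)\xrightarrow{\mathcal D}h(Y)$.

For $f\in\mathcal D[0,1]$ and $\ell>0$ define

$$F_1(f,\ell)=\sup|f|,\qquad F_2(f,\ell)=\sup f-\inf f,\qquad F_3(f,\ell)=\ell\Big\{\int_0^1f^2-\Big(\int_0^1f\Big)^2\Big\}.$$

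Fix $r$ and write $F=F_r$. This functional is nonnegative, even in $f$, and jointly continuous when $f$ carries the supremum norm. For continuous $y$ and $0\le s<t\le1$, let

$$y_{s,t}(u)=y\big(s+u(t-s)\big)-y(s)-u\big(y(t)-y(s)\big),\qquad 0\le u\le1,$$

be the deviation of $y$ from its chord over $[s,t]$. A continuous $f$ with $F(f,\ell)=0$ is constant, and $y_{s,t}(0)=0$. Therefore

$$F(y_{s,t},\ell)=0\quad\text{if and only if $y$ is affine on }[s,t]. \tag{3.2}$$

*Proof of Theorem 1.1.* Let $h_n(y)$ be the $r$th statistic computed from the increments $y(j/n)-y((j-1)/n)$, $1\le j\le n$. The statistic is invariant under changes of location and scale, so $V_{n,r}=h_n(W_n)$.

Let $G$ be the Borel set of continuous functions that are not affine on $[1-\delta,1]$. We have $P\{W\in G\}=1$, since $W(1)-2W(1-\delta/2)+W(1-\delta)$ is normal with variance $\delta>0$. For $y\in G$ put

$$R(t)=\frac{F(y_{0,t},t)}{F(y_{t,1},1-t)},\qquad h(y)=\sup_{\delta\le t\le1-\delta}R(t),$$

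and let $h=0$ outside $G$. Each denominator is positive by (3.2). Since $U_t(ut)=W_{0,t}(u)$ and $U_t^*(t+u(1-t))=-W_{t,1}(u)$, the limit in (1.3) is $h(W)$. So only (3.1) has to be proved. (The maps $h_n$ are Borel, and (3.1) with $y_n=y$ shows that $h$ is Borel too.)

Let $y_n\to y\in G$ and $x_j=y_n(j/n)-y_n((j-1)/n)$. For a block $a<j\le b$ of length $m=b-a$, consider its CUSUM on the time scale $0\le u\le1$:

$$\begin{aligned}
C_{a,b}(u)&=\sum_{j=a+1}^{a+[mu]}x_j-\frac{[mu]}m\sum_{j=a+1}^{b}x_j\\
&=y_n\Big(\frac{a+[mu]}n\Big)-y_n\Big(\frac an\Big)-\frac{[mu]}m\Big\{y_n\Big(\frac bn\Big)-y_n\Big(\frac an\Big)\Big\}.
\end{aligned}$$

Suppose that $a/n\to s$ and $b/n\to t>s$ along a subsequence. Then $[mu]/m\to u$ and $(a+[mu])/n\to s+u(t-s)$ uniformly in $u$. As $y_n\to y$ uniformly and $y$ is uniformly continuous,

$$C_{a,b}\to y_{s,t}\quad\text{uniformly on }[0,1]. \tag{3.3}$$

The function $C_{a,b}$ has $m$ steps of width $1/m$ and vanishes at $0$ and $1$. The step heights of $C_{0,k}$ are $0=A_{k,k},A_{k,1},\dots,A_{k,k-1}$, and those of $C_{k,n}$ are $-B_{k,k+1},\dots,-B_{k,n}$, all computed from the $x_j$. Hence we have the exact identity

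$$h_n(y_n)=\max_{k\in K_n}R_n(k),\qquad R_n(k)=\frac{F(C_{0,k},k/n)}{\max\{F(C_{k,n},1-k/n),\,e_k\}},$$

where $e_k=0$ for $r=2,3$. For $r=1$, the term $e_k=|B_{k,k}|=|x_k-\tilde x_k|$ accounts for the index $i=k$ in the denominator of $V_{n,1}$. It is at most $2\max_j|x_j|$, which tends to $0$ because $y_n$ converges uniformly to a continuous function.

By (3.3) and the continuity of $F$, along any subsequence on which $k=k_n\in K_n$ satisfies $k/n\to t$, the numerator and the denominator of $R_n(k)$ converge to

$$F(y_{0,t},t)\quad\text{and}\quad F(y_{t,1},1-t), \tag{3.4}$$

respectively. The second limit is positive, so $R_n(k_n)\to R(t)$.

Every $t\in[\delta,1-\delta]$ is the limit of some $k_n/n$ with $k_n\in K_n$, and therefore $\liminf h_n(y_n)\ge h(y)$. For the reverse inequality let $k_n$ maximize $R_n$. Choose a subsequence on which $h_n(y_n)$ tends to its upper limit and $k_n/n$ converges, say to $t\in[\delta,1-\delta]$. Then

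$$\limsup_{n\to\infty}h_n(y_n)=R(t)\le h(y).$$

This proves (3.1), and it also shows that $h(y)=R(t)<\infty$. □

*Proof of Theorem 1.2.* By invariance, $V_{n,r}=h_n(Y_n)$. In case (i) we have $P\{Y\in G\}=1$, so (3.1) gives the result.

In case (ii), let $G'$ be the Borel set of continuous functions that are affine on $[1-\delta,1]$ but not on $[0,1-\delta]$, and let $y_n\to y\in G'$. The derivation of (3.4) used only the continuity of $y$. Apply it with $k_n=\max K_n$ and $t=1-\delta$. By (3.2) the first limit is positive and the second is zero, so $h_n(y_n)\ge R_n(k_n)\to\infty$. The mapping theorem with the set $G'$ and $h\equiv\infty$ gives $V_{n,r}\xrightarrow{P}\infty$. □
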